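\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Small Neural Lyapunov Functions versus Semidefinite-Representable Norms for Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for neural Lyapunov functions of switched linear systems are often obtained by passing through a norm. We determine how costly this step can be when the norm is described by linear matrix inequalities (LMIs). For every large $n$, we construct a pair of rational $n\times n$ matrices whose joint spectral radius is certified exactly by a nonconvex ReLU network with $O(n)$ weights. For the same pair and every $\eps\in[n^{-1/50},c]$, where $c>0$ is an absolute constant, the unit ball of any norm that certifies the joint spectral radius within a factor $1+\eps$ requires an LMI of order at least $n^{c/\eps}$, however many auxiliary variables are used. This matches the classical upper bound $n^{O(1/\eps)}$ up to the constant in the exponent. The lower bound covers polytopic norms, input-convex networks of any depth, and convex-hull post-processing of a trained network. Its proof rests on an approximation of smoothed positive semidefinite matrix functions by low-degree sums of squares, with exponentially small error.
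\end{abstract}

\section{Introduction}

The stability of a switched linear system is governed by its \emph{joint spectral radius} (JSR), and the JSR can be approached arbitrarily well with norms \cite{RS}. Convexity of the Lyapunov function therefore costs nothing in accuracy. It is also convenient, since it opens the way to linear and semidefinite programming \cite{BNT,J}.

Debauche, Edwards, Jungers and Abate \cite{DEJA} studied ReLU networks as Lyapunov functions for these systems, and their guarantees rely on convexity twice. Their approximation results (Theorems~6 and~8 there) use a polytopic norm which, for a fixed precision, has exponentially many vertices in the dimension $n$. Their Problem~1 also asks how to ensure that a network outputs a valid norm, and they propose to replace the trained network by a convex hull of rescaled sample points. In this work we ask how far these guarantees can be improved if polytopes are replaced by any convex set that a semidefinite program can describe.

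Our first contribution answers this question for systems with two modes. A classical argument gives precision $1+\eps$ with a polytope of size $n^{O(1/\eps)}$. We show that, for large $n$ and $n^{-1/50}\le\eps\le c$, an explicit pair of matrices forces size $n^{\Omega(1/\eps)}$ on every norm described by an LMI with auxiliary variables.

Our second contribution shows that neural networks can escape this bound. The same pair has an exact, nonconvex Lyapunov function represented by a ReLU network with $O(n)$ weights and depth $O(\log n)$. Both statements are contained in Theorem~\ref{thm:main}.

The closest results in control are due to Ahmadi and Jungers. They proved that the degree of a polynomial Lyapunov function, and the number of pieces of a polytopic or piecewise quadratic one, cannot be bounded in terms of the dimension and the number of modes \cite{AJ1}. They also showed that convexity can raise the degree of a polynomial Lyapunov function arbitrarily \cite{AJ2}. These results concern particular templates, without auxiliary variables.

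Superpolynomial lower bounds for general semidefinite descriptions of explicit polytopes begin with Lee, Raghavendra and Steurer \cite{LRS}. Recent ones concern the set of separable states \cite{GHR} and, with an exponential bound, the matching polytope \cite{OAI}. We need a different kind of statement. A loss of $1+\eps$ per step compounds along a trajectory, so we need a polytope whose vertices are reached in few steps, and which stays hard to approximate within a factor $n^{\Omega(1)}$. We follow the strategy of \cite{LRS}, which is to approximate a positive semidefinite function by squares and then lower their degree. The degree in their first step is polynomial in the inverse error. By combining smoothing with repeated extraction of squares, we make this dependence polylogarithmic. We do not use \cite{OAI} and have not compared our tools with its proof.

\subsection{Notation}
We write $\Sigma^k$ for the set of products of $k$ matrices from $\Sigma$, $\mathbf 1$ for the all-ones vector, and $\odot$ for the entrywise product. For a set $S$ of indices, $z^S:=\prod_{i\in S}z_i$. The Frobenius norm of a matrix $M$ is $|M|$. A symmetric matrix decomposes as $M=M^+-M^-$ into its positive and negative parts.

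\section{Background}

\subsection{Approximation of the JSR}

The system $x_{k+1}=A_{\sigma(k)}x_k$, with modes in a finite set $\Sigma\subset\R^{n\times n}$, is stable if and only if
$\rho(\Sigma):=\lim_{k}\max_{A\in\Sigma^k}\|A\|^{1/k}$ is less than one \cite{J}.

\begin{defn}[Precision]
A \emph{candidate} is a continuous function $V:\R^n\to\R$ that is positive outside the origin and satisfies $V(tx)=tV(x)$ for $t\ge0$. It has \emph{precision} $\tau$ for $\Sigma$ if $V(Ax)\le\tau\rho(\Sigma)V(x)$ for all $A\in\Sigma$ and $x\in\R^n$.
\end{defn}

A candidate lies between two positive multiples of a norm. Hence the inequalities $V(Ax)\le\gamma V(x)$ imply $\rho(\Sigma)\le\gamma$, whether or not $V$ is convex. The next bound follows from the standard use of long products; see \cite{BN,PJ} for bounds of the same order.

\begin{thm}[Classical]\label{thm:upper}
Let $n\ge2$ and $0<\eps\le1$. Every pair $\Sigma\subset\R^{n\times n}$ with $\rho(\Sigma)>0$ has a polytopic norm of precision $1+\eps$ with $n^{O(1/\eps)}$ facets, and one with $n^{O(1/\eps)}$ vertices.
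\end{thm}
\begin{proof}
Assume $\rho(\Sigma)=1$ and put $\tau=1+\eps$. By \cite{RS}, some norm $\|\cdot\|$ has precision $\sqrt\tau$. By Auerbach's lemma, there are linear forms $\phi_1,\dots,\phi_n$ such that $N:=\max_i|\phi_i|$ satisfies $N\le\|\cdot\|\le nN$. For $k=\lceil2\ln n/\ln\tau\rceil$ and $A\in\Sigma^k$, we get $N(Ax)\le n\tau^{k/2}N(x)\le\tau^kN(x)$. Thus $\max_{0\le j<k}\max_{A\in\Sigma^j}\tau^{-j}N(Ax)$ has precision $\tau$ and at most $2n2^k$ facets. For vertices, apply this to the transposed pair and take the dual norm.
\end{proof}

\subsection{ReLU networks and semidefinite descriptions}

A ReLU network without biases alternates linear maps with the entrywise map $t\mapsto\max\{0,t\}$. Its \emph{weights} are the nonzero entries of the linear maps, and its \emph{depth} is the number of these maps.

\begin{defn}[Semidefinite size]
A set $K\subset\R^n$ has a \emph{lift of order $r$} if
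\[ K=\{z:\ \exists u,\ (z,u)\in\mathcal L,\ M(z,u)\succeq0\}, \]
where $\mathcal L$ is an affine subspace and $M$ is an affine map into the symmetric $r\times r$ matrices. The dimension of $u$ is arbitrary. The \emph{semidefinite size} of a convex candidate $V$ is the least order of a lift of $\{V\le1\}$, and is infinite if there is no lift.
\end{defn}

Several LMIs count as one block-diagonal LMI, and a scalar inequality is a block of order one. Dilating a set, or intersecting it with a subspace, does not increase the order. We use the following form of the factorization theorem.

\begin{thm}[\cite{FMPTW,GPT}]\label{thm:fact}
Let $K\neq\emptyset$ have a lift of order $r$. There are positive semidefinite matrices $F(x)$ and $G(f)$ of order $r+1$ such that $f(x)=\tr(F(x)G(f))$ for every $x\in K$ and every affine function $f$ that is nonnegative on $K$.
\end{thm}
\begin{proof}
Replace $\mathcal L$ by the affine hull of the feasible points $(z,u)$, and compress $M$ to its range at a relative interior feasible point. The LMI is now strictly feasible. By semidefinite duality, $f(z)=\tr(M(z,u)G_f)+c_f$ on $\mathcal L$, with $G_f\succeq0$ and $c_f\ge0$. Take $F(x)=\diag(M(x,u_x),1)$ for a feasible $u_x$, and $G(f)=\diag(G_f,c_f)$, padded with zeros if necessary.
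\end{proof}

\subsection{Matrix-valued functions on the cube}

A function $F$ from $\{\pm1\}^q$ to the symmetric $r\times r$ matrices has an expansion $F(z)=\sum_S\hat F_Sz^S$. We denote by $F^{\le d}$ and $F^{>d}$ the parts with $|S|\le d$ and $|S|>d$, and put $\|F\|_p:=(\E|F(z)|^p)^{1/p}$ for uniform $z$. For $0\le\theta\le1$, the noise operator is
\[ T_\theta F(z):=\sum_S\theta^{|S|}\hat F_Sz^S=\E F(z'), \]
where $z'\in\{\pm1\}^q$ has independent coordinates and mean $\theta z$. It preserves the semidefinite order. We write $P_t:=T_{e^{-t}}$. If $z^{(i)}$ is $z$ with its $i$-th sign flipped, the Dirichlet form is
\begin{equation}\label{eq:dir}
\mathcal E(F,G):=\sum_S|S|\tr(\hat F_S\hat G_S)=\frac14\sum_i\E\tr\big[(F(z)-F(z^{(i)}))(G(z)-G(z^{(i)}))\big].
\end{equation}
Bonami's inequality \cite[Chapter~9]{OD} states that
\begin{equation}\label{eq:bonami}
\|T_\theta F\|_4\le\|F\|_2\qquad\text{for }\theta\le1/\sqrt3 .
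\end{equation}
The matrix case follows from the scalar one, because $\|F\|_4^2\le\sum_{i,j}\|F_{ij}\|_4^2$. If $F$ has degree at most $2d$, then \eqref{eq:bonami} gives $\|F\|_4\le3^d\|F\|_2$. Together with $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$, this yields
\begin{equation}\label{eq:l1l2}
\|F\|_2\le9^d\|F\|_1 .
\end{equation}

A set $X\subset\{\pm1\}^q$ is \emph{$k$-wise uniform} if $\E_{x\in X}\,x^S=0$ whenever $1\le|S|\le k$. If $X$ is $4d$-wise uniform, the monomials of degree at most $2d$ are orthonormal on $X$.

\subsection{Dual BCH codes}\label{sec:bch}

Let $b,d\ge1$ and $q=4^b-1$, with $4db+1<q$. Index the coordinates of $\R^q$ by the nonzero elements $a$ of the field $\mathbb F$ with $4^b$ elements, listed as the powers of a primitive element. Let $C$ be the cyclic shift matrix and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ the field trace. Define
\[ X:=\Big\{\big((-1)^{\mathrm{Tr}(c_0+\sum_{j=1}^{2d}c_ja^{2j-1})}\big)_a:\ c_0,\dots,c_{2d}\in\mathbb F\Big\},\qquad w:=\big((-1)^{\mathrm{Tr}(a^{4d+1})}\big)_a . \]
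The set $X$ is a binary cyclic code, written with signs, of some dimension $\ell\le4db+1$. It is a group under $\odot$, contains $-\mathbf 1$, and satisfies $CX=X$.

\begin{thm}[Chapters 7 and 9 in \cite{MS}]\label{thm:bch}
\leavevmode
\begin{enumerate}
\item[(a)] (BCH bound) The set $X$ is $4d$-wise uniform.
\item[(b)] (Generator polynomial) There is $g\in X$ such that every $x\in X$ is the entrywise product of a subfamily of $g,Cg,\dots,C^{\ell-1}g$.
\item[(c)] (Check polynomial) There is a nonempty set of at most $\ell+1$ coordinates whose cyclic shifts $I_1,\dots,I_q$ satisfy $X=\{x\in\{\pm1\}^q:x^{I_j}=1\text{ for all }j\}$.
\item[(d)] (Weil--Carlitz--Uchiyama bound) For all $x\in X$, $|w^\top x|\le\beta:=4d\,2^b+1$.
\end{enumerate}
\end{thm}

\section{Problem Statement}

Auxiliary variables can shorten the description of a convex set exponentially. Theorem~\ref{thm:upper} therefore leaves open that some convex template reaches precision $1+\eps$ with size polynomial in $n$ and $1/\eps$.

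\begin{Problem}
For pairs of $n\times n$ matrices, what semidefinite size does a convex candidate of precision $1+\eps$ need in the worst case? On the hardest pairs, can a nonconvex ReLU network be much smaller?
\end{Problem}

\section{Theoretical Results}

\subsection{Approximation by Sums of Squares}

In this subsection, functions are defined on $\{\pm1\}^q$ and take symmetric $r\times r$ values. We call $\mu(B):=r^{-1}\E\tr B$ the \emph{mass} of $B$; the noise operator preserves it. We first show that, after a little smoothing, half of the mass of a positive semidefinite function lies in the square of a smooth function, and that the rest is again positive semidefinite.

\begin{lem}\label{lem:half}
Let $m\ge1$ and $s=1/(2m^2)$. Suppose that $0\preceq B\preceq I$ and $\mu(B)\ge2^{-m}$. Then there are $u\in(0,1/m]$ and functions $\Phi,B'$ such that
\[ P_uB=(P_s\Phi)^2+B',\qquad\|\Phi\|_2^2=r\mu(B),\qquad0\preceq B'\preceq I,\qquad\mu(B')\le\mu(B)/2 . \]
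\end{lem}
\begin{proof}
Put $\mu=\mu(B)$, $B_t=P_tB$ and $H(t)=\E\tr(B_t\ln B_t)$, with $0\ln0=0$. The function $H$ is continuous on $[0,\infty)$. The eigenvalues of $B_t$ lie in $[0,1]$ and have mean $\mu$, so Jensen's inequality gives
\begin{equation}\label{eq:ent}
-r\mu m\le r\mu\ln\mu\le H(t)\le0 .
\end{equation}
For $t>0$, each $B_t(z)$ is a combination of all the values of $B$ with positive coefficients. These matrices thus have a common range, on which we take logarithms. Differentiation gives $H'(t)=-\mathcal E(B_t,\ln B_t)$.

We now use the usual Stroock--Varopoulos argument. For positive numbers, $(\alpha-\gamma)(\ln\alpha-\ln\gamma)\ge4(\sqrt\alpha-\sqrt\gamma)^2$, by the Cauchy--Schwarz inequality applied to $\int_\gamma^\alpha v^{-1/2}dv$. If $M$ and $N$ are positive definite, with orthonormal eigenvectors $e_i$ and $f_j$ and eigenvalues $\alpha_i$ and $\gamma_j$, then
\[ \tr[(M-N)(\ln M-\ln N)]=\sum_{i,j}(e_i^\top f_j)^2(\alpha_i-\gamma_j)(\ln\alpha_i-\ln\gamma_j)\ge4\,|M^{1/2}-N^{1/2}|^2 . \]
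By \eqref{eq:dir}, it follows that $-H'(t)\ge4\,\mathcal E(B_t^{1/2},B_t^{1/2})$.

By \eqref{eq:ent} and the mean value theorem, $-H'(t)\le2m^2r\mu$ for some $t\in(0,1/(2m))$. For this $t$, the function $\Phi:=B_t^{1/2}$ satisfies $\|\Phi\|_2^2=r\mu$ and $\mathcal E(\Phi,\Phi)\le m^2r\mu/2$. Set $u=t+s$ and $B'=P_s(\Phi^2)-(P_s\Phi)^2$. The matrix $B'(z)$ is an average of the squares $(\Phi(z')-P_s\Phi(z))^2$, so $0\preceq B'\preceq P_uB\preceq I$. Finally,
\[ r\mu(B')=\sum_S(1-e^{-2s|S|})|\hat\Phi_S|^2\le2s\,\mathcal E(\Phi,\Phi)\le r\mu/2 .\qedhere \]
\end{proof}

Since $0\preceq B'\preceq I$, the lemma can be iterated. Further noise then lowers the degree of the squares.

\begin{thm}\label{thm:sos}
Let $d\ge1$, $0<\theta\le1/e$ and $m=\lceil(d+1)\log_2(1/\theta)\rceil$. If $0\preceq B\preceq I$, there is a sum $Q$ of squares of symmetric matrix polynomials of degree at most $d$ such that
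\[ \|(T_\theta B)^{\le2d}-Q\|_2\le r\,(25m\theta)^{d+1}. \]
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:half} to $B$, then to $B'$, and so on, stopping as soon as the mass is at most $2^{-m}$. There are at most $m$ steps, so the times $u$ add up to at most one. With $s=1/(2m^2)$, we obtain
\[ P_1B=\sum_jP_{s_j}\big[(P_s\Phi_j)^2\big]+B_*,\qquad s_j\ge0,\qquad\sum_j\|\Phi_j\|_2^2\le2r, \]
where $B_*\succeq0$ and $\mu(B_*)\le2^{-m}\le\theta^{d+1}$. Applying $T_{e\theta}$ gives
\begin{equation}\label{eq:dec}
T_\theta B=\sum_jT_{\lambda_j}\big[(P_s\Phi_j)^2\big]+T_{e\theta}B_*,\qquad0<\lambda_j\le e\theta .
\end{equation}

Fix $j$, drop it from the notation, and put $\Psi=P_s\Phi$. In the definition of $T_\lambda$, write $z'=\lambda z+\xi$. The $\xi_i$ are independent and centred, with variance $1-\lambda^2$. Expanding $\Psi(z')$ in the orthogonal monomials $\xi^J$, we find
\[ T_\lambda[\Psi^2]=\sum_J\Psi_J^2,\qquad\Psi_J(z):=(1-\lambda^2)^{|J|/2}\sum_{S\supseteq J}\lambda^{|S\setminus J|}\hat\Psi_S\,z^{S\setminus J}. \]
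In particular $\sum_J\|\Psi_J\|_2^2=\|\Psi\|_2^2\le\|\Phi\|_2^2$. By Parseval's identity and a union bound for the binomial distribution,
\begin{align*}
\sum_J\|\Psi_J^{>d}\|_2^2&=\sum_S|\hat\Psi_S|^2\,\Pr\big[\mathrm{Bin}(|S|,\lambda^2)>d\big]\\
&\le\sum_S|\hat\Phi_S|^2\,e^{-|S|/m^2}\frac{(\lambda^2|S|)^{d+1}}{(d+1)!}\ \le\ (m\lambda)^{2(d+1)}\|\Phi\|_2^2 .
\end{align*}
The last step uses $v^{d+1}/(d+1)!\le e^v$ with $v=|S|/m^2$. Since $|M^2-N^2|\le(|M|+|N|)\,|M-N|$, the Cauchy--Schwarz inequality gives
\[ \Big\|T_\lambda[\Psi^2]-\sum_J(\Psi_J^{\le d})^2\Big\|_1\le2(m\lambda)^{d+1}\|\Phi\|_2^2 . \]

Let $Q$ be the sum of the squares $(\Psi_J^{\le d})^2$ over all $J$ and $j$. The last term of \eqref{eq:dec} is positive semidefinite, so its $\|\cdot\|_1$ norm is at most $r\mu(B_*)\le r\theta^{d+1}$. Also $\|(T_\theta B)^{>2d}\|_1\le\theta^{2d+1}\|B\|_2\le r\theta^{d+1}$. Altogether,
\[ \|(T_\theta B)^{\le2d}-Q\|_1\le4r(em\theta)^{d+1}+2r\theta^{d+1}\le6r(em\theta)^{d+1}. \]
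This difference has degree at most $2d$. We conclude by \eqref{eq:l1l2} and $9e<25$.
\end{proof}

\subsection{Bounds on Semidefinite Factorizations}

The polynomial $Q$ is positive semidefinite at every point, and the error has low degree. Theorem~\ref{thm:sos} therefore remains useful on a small subset of the cube, provided that the subset is $4d$-wise uniform.

\begin{thm}\label{thm:rank}
Let $d,\theta,m$ be as in Theorem~\ref{thm:sos}. Let $X,Y\subset\{\pm1\}^q$ be $4d$-wise uniform, and let $0<\Lambda\le\theta^2q/2$ satisfy $|y^\top x|\le\Lambda$ for all $x\in X$, $y\in Y$. If there are positive semidefinite matrices $F(x),G(y)$ of order $r$ with
\begin{equation}\label{eq:slack}
\Lambda-y^\top x=\tr(F(x)G(y))\qquad(x\in X,\ y\in Y),
\end{equation}
then $r\ge(100\,m\theta)^{-(d+1)/3}$.
\end{thm}
\begin{proof}
We first rescale the factorization, an idea from \cite{BDP}. Compress all matrices to the span of the ranges of the $F(x)$, which can only decrease $r$. Let $\bar F\succ0$ maximize the determinant on the convex hull of the $F(x)$. Replace $F(x)$ by $\bar F^{-1/2}F(x)\bar F^{-1/2}$ and $G(y)$ by $\bar F^{1/2}G(y)\bar F^{1/2}$, so that $\bar F=I$. First-order optimality gives $\tr F(x)\le r$, and \eqref{eq:slack} gives $\tr G(y)=\tr(\bar FG(y))\le2\Lambda$. Hence $|F(x)|\le r$ and $|G(y)|\le2\Lambda$.

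For $|S|\le2d$, put $F_S=\E_{x\in X}[x^SF(x)]$ and $G_S=\E_{y\in Y}[y^SG(y)]$. On the whole cube, define
\[ \tilde F(z):=\sum_{|S|\le2d}\theta^{|S|}F_Sz^S,\qquad\tilde G(z):=\sum_{|S|\le2d}\theta^{|S|}G_Sz^S . \]
Bessel's inequality on $X$ and on $Y$, followed by \eqref{eq:bonami}, gives $\|\tilde F\|_4\le r$ and $\|\tilde G\|_4\le2\Lambda$. By \eqref{eq:slack} and orthonormality, $\tr(F_SG_S)$ equals $\Lambda$ for $S=\emptyset$, equals $-1$ for $|S|=1$, and vanishes otherwise. Therefore
\begin{equation}\label{eq:neg}
\E\tr(\tilde F\tilde G)=\Lambda-\theta^2q\le-\Lambda .
\end{equation}

We next bound the negative parts of $\tilde F$ and $\tilde G$. Put $\eta=r(25m\theta)^{d+1}$. Let $B(z)$ be the orthogonal projection onto the range of $\tilde F(z)^-$, and write $(T_\theta B)^{\le2d}=Q+Z$ as in Theorem~\ref{thm:sos}. As $Z$ has degree at most $2d$, we have $\E_{x\in X}|Z(x)|^2=\|Z\|_2^2\le\eta^2$. Since $F(x)$ and $Q(x)$ are positive semidefinite,
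\[ -\E\tr\tilde F^-=\E\tr(\tilde FB)=\sum_{|S|\le2d}\theta^{|S|}\tr(F_S\hat B_S)=\E_{x\in X}\tr\big[F(x)(Q(x)+Z(x))\big]\ge-r\eta . \]
Thus $\|\tilde F^-\|_1\le r\eta$, and
\[ \|\tilde F^-\|_{4/3}\le\|\tilde F^-\|_1^{1/2}\|\tilde F^-\|_2^{1/2}\le r\sqrt\eta . \]
The same argument on $Y$ gives $\|\tilde G^-\|_{4/3}\le2\Lambda\sqrt\eta$. By H\"older's inequality,
\[ \E\tr(\tilde F\tilde G)\ge-\E\tr(\tilde F^-\tilde G^+)-\E\tr(\tilde F^+\tilde G^-)\ge-4r\Lambda\sqrt\eta . \]
Comparison with \eqref{eq:neg} yields $16r^3(25m\theta)^{d+1}\ge1$. The claim follows because $16\le4^{d+1}$.
\end{proof}

\subsection{A System with a Small Neural Lyapunov Function}

With the notation of Section~\ref{sec:bch}, consider the three $q\times q$ matrices
\[ C,\qquad D:=\diag(g),\qquad R:=\beta^{-1}\mathbf 1w^\top . \]
The first two permute the codewords, and the third has rank one. Let $Y:=\{C^{-\ell}(w\odot x):x\in X\}$. This set is obtained from $X$ by fixed sign changes and a permutation of the coordinates, so it is $4d$-wise uniform. Since $X$ is a shift-invariant group, Theorem~\ref{thm:bch}(d) gives $|y^\top x|\le\beta$ for all $x\in X$ and $y\in Y$.

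\begin{lem}\label{lem:words}
For all $x\in X$ and $y\in Y$, the matrix $\beta^{-1}xy^\top$ is a product of at most $4\ell+1$ matrices from $\{C,D,R\}$.
\end{lem}
\begin{proof}
We have $C^jDC^{-j}=\diag(C^jg)$. By Theorem~\ref{thm:bch}(b), there are $u_j\in\{0,1\}$ with
\[ M_x:=\diag(x)\,C^\ell=D^{u_0}C\,D^{u_1}C\cdots D^{u_{\ell-1}}C . \]
If $y=C^{-\ell}(w\odot x')$, then $M_xRM_{x'}=\beta^{-1}xy^\top$.
\end{proof}

A convex Lyapunov function that is small on $X$ must be small on its convex hull. A network can instead test whether its input is close to a multiple of a codeword. We do this with the min-sum rule of iterative decoding.

\begin{lem}\label{lem:net}
There is a candidate $U$ on $\R^q$ such that $U(Mz)\le U(z)$ for all $z$ and all $M\in\{C,D,R\}$. It is represented by a ReLU network without biases, with $O(q\ell)$ weights and depth $O(\log q)$.
\end{lem}
\begin{proof}
With the sets $I_j$ of Theorem~\ref{thm:bch}(c), define
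\[ p_j(z):=\sgn(z^{I_j})\min_{i\in I_j}|z_i|,\qquad\Delta(z):=\sum_{j=1}^q\big(\|z\|_\infty-p_j(z)\big),\qquad U(z):=\|z\|_\infty+q\Delta(z). \]
Every term of $\Delta$ is nonnegative, so $U$ is a candidate. The matrix $C$ permutes the functions $p_j$, and $D$ fixes them because $g^{I_j}=1$. Hence $U(Cz)=U(Dz)=U(z)$.

Since $\pm\mathbf 1\in X$, the function $\Delta$ vanishes on the multiples of $\mathbf 1$, and $U(Rz)=|w^\top z|/\beta$. If some $p_j(z)\le0$, then $U(z)\ge q\|z\|_\infty\ge|w^\top z|$. Otherwise, as the sets $I_j$ cover all coordinates, $x:=\sgn z$ belongs to $X$, and each entry of $z-\|z\|_\infty x$ has modulus at most $\Delta(z)$. Then $|w^\top z|\le\beta\|z\|_\infty+q\Delta(z)\le\beta U(z)$. In both cases $U(Rz)\le U(z)$.

For the network, note that
\[ \sgn(\alpha\gamma)\min\{|\alpha|,|\gamma|\}=\tfrac12\big(|\alpha+\gamma|-|\alpha-\gamma|\big). \]
This operation, the maximum of two numbers, the absolute value and the identity each need one hidden layer with at most four neurons. Binary trees compute each $p_j$ with $O(\ell)$ weights, and $\|z\|_\infty$ with $O(q)$ weights, in depth $O(\log q)$. The two numbers $\sum_jp_j(z)$ and $\|z\|_\infty$ are carried to the output by identity layers.
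\end{proof}

\subsection{Bounds on the Size of Convex Lyapunov Functions}

We can now combine the previous results. Together with Theorem~\ref{thm:upper}, the following theorem answers Problem~1 in the stated range of $\eps$.

\begin{thm}\label{thm:main}
There are absolute constants $c>0$ and $n_0$ such that, for every $n\ge n_0$, there is a pair $\Sigma_n=\{A_1,A_2\}$ of rational $n\times n$ matrices with $\rho(\Sigma_n)=1$ and the following properties.
\begin{enumerate}
\item[(i)] Some candidate of precision $1$ is represented by a ReLU network without biases, with $O(n)$ weights and depth $O(\log n)$.
\item[(ii)] For every $\eps\in[n^{-1/50},c]$, every convex candidate of precision $1+\eps$ has semidefinite size at least $n^{c/\eps}$.
\end{enumerate}
\end{thm}
\begin{proof}
We take $c=10^{-5}$. All estimates below hold for $n$ larger than an absolute constant. Let $q=4^b-1$ be the largest number of this form with $q\le\sqrt n$, so that $q\ge n^{0.48}$. For each integer $1\le d\le q^{1/20}$, take the matrices $C,D,R$ associated with $b$ and $d$. As is usual for reducing the number of modes, let the pair act on a copy of $(\R^q)^3$ by
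\[ A_1(z_1,z_2,z_3)=(Cz_1,Dz_2,Rz_3),\qquad A_2(z_1,z_2,z_3)=(z_3,z_1,z_2). \]
We form the direct sum over $d$, of dimension at most $3q^{21/20}\le n$, and let both matrices vanish on the remaining coordinates.

\emph{Proof of (i).} Let $V$ be the sum over $d$ of $U(z_1)+U(z_2)+U(z_3)$, with $U$ from Lemma~\ref{lem:net}, plus the sum of the absolute values of the remaining coordinates. Then $V(A_iz)\le V(z)$ for $i=1,2$, so $\rho(\Sigma_n)\le1$. As $A_2$ has the eigenvalue $1$, we get $\rho(\Sigma_n)=1$, and $V$ has precision $1$. Since $\ell=O(d\log q)$, the network has $O(n+q^{11/10}\log q)=O(n)$ weights and depth $O(\log n)$.

\emph{Proof of (ii).} Put $d=\lfloor1/(500\eps)\rfloor$, so that $1\le d\le q^{1/20}$. Take a candidate of precision $1+\eps$, and let $W$ be its restriction to the first copy of $\R^q$ in the summand $d$. The products $A_2^{3-j}A_1A_2^j$ for $j=0,1,2$ preserve this copy and act on it as $C$, $D$ and $R$. By Lemma~\ref{lem:words}, each $\beta^{-1}xy^\top$ is thus realised by a product of at most
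\[ 4(4\ell+1)\le64db+20\le50\,d\ln q \]
matrices of $\Sigma_n$. Along such a product, $W$ grows by a factor of at most $q^{50d\eps}\le q^{1/10}$. With $\Lambda:=\beta q^{1/10}$, homogeneity gives
\begin{equation}\label{eq:key}
(y^\top z)\,W(x)\le\Lambda\,W(z)\qquad(x\in X,\ y\in Y,\ z\in\R^q),
\end{equation}
the case $y^\top z\le0$ being trivial.

Suppose now that the candidate is convex, with finite semidefinite size $r$. The set
\[ K:=\{z\in\R^q:W(z)\le\max_{x\in X}W(x)\} \]
has a lift of order $r$ and contains $X$. By \eqref{eq:key}, the function $\Lambda-y^\top z$ is nonnegative on $K$ for every $y\in Y$. Theorem~\ref{thm:fact} provides a factorization \eqref{eq:slack} of order $r+1$.

We apply Theorem~\ref{thm:rank} with $\theta=q^{-1/8}$. Its hypotheses hold because
\[ |y^\top x|\le\beta\le\Lambda\le5d\,q^{3/5}\le5q^{13/20}\le\theta^2q/2 . \]
Moreover $m=O(q^{1/20}\log q)$, so $100\,m\theta\le q^{-1/16}$. We obtain
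\[ r+1\ge q^{(d+1)/48}\ge n^{0.48/(24000\,\eps)}=n^{2c/\eps}. \]
Since $n^{c/\eps}\ge n\ge2$, this implies $r\ge n^{c/\eps}$.
\end{proof}

Both parts have the optimal order. A candidate depends on all $n$ coordinates, so its network has at least $n$ weights, and Theorem~\ref{thm:upper} matches the exponent in (ii) up to a constant factor. For $\eps=n^{-1/50}$, the separation is between $O(n)$ and $\exp(\Omega(n^{1/50}\log n))$.

\section{Consequences for Existing Techniques}

Throughout this section, $\Sigma_n$ and $\eps$ are as in Theorem~\ref{thm:main}, and the required precision is $1+\eps$.

\subsection{Polytopic Norms and Post-Processing}
A polytope with $N$ vertices or $N$ facets has a lift of order $N$, so $N\ge n^{c/\eps}$. For two modes, the vertex bound of \cite[Theorem~6]{DEJA} can therefore be replaced by $n^{O(1/\eps)}$, but not by $n^{o(1/\eps)}$. The post-processing of \cite{DEJA} produces at most one pair of opposite vertices per sample point. It thus needs at least $n^{c/\eps}/2$ samples, however they are chosen, even if the trained network is the exact Lyapunov function of Theorem~\ref{thm:main}(i).

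\subsection{Input-Convex Networks}
Convexity can be enforced by requiring all weights that leave hidden neurons to be nonnegative, while allowing arbitrary connections from the input to every layer \cite{AXK}. This includes the one-hidden-layer networks with nonnegative output weights trained in \cite{DEJA}. By monotonicity, each equation $h=\max\{0,a\}$ may be relaxed to $h\ge0$, $h\ge a$ without changing the sublevel set; see \cite{HL} for this link with lifts. A network with $N$ hidden neurons thus has semidefinite size at most $2N+1$. It needs $N\ge(n^{c/\eps}-1)/2$, whatever its depth.

\subsection{Polynomial Lyapunov Functions}
Polynomials do not benefit from nonconvexity on this example. Inequality~\eqref{eq:key} holds for every candidate. Taking $z=y$ gives $W(x)<W(y)$ for all $x\in X$ and $y\in Y$, since $\Lambda<q$. A polynomial of degree at most $4d$, however, has the same mean on $X$ and on $Y$. If $W=p^{1/k}$ for a positive definite form $p$ of degree $k$, then $k>4d\ge1/(250\eps)$. In particular, the sum-of-squares method of \cite{PJ} needs degree $\Omega(1/\eps)$ on $\Sigma_n$.

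\section{Conclusions}

For two modes, large $n$ and $n^{-1/50}\le\eps\le c$, the worst-case semidefinite size of a convex Lyapunov function of precision $1+\eps$ is $n^{\Theta(1/\eps)}$. A pair that attains this bound has an exact nonconvex neural Lyapunov function of linear size. The advantage of the network is lost if convexity is imposed through an input-convex architecture or a convex hull.

The result is asymptotic, and we have not optimized the constants. The lower bound does not cover networks with weights of arbitrary sign that happen to represent a convex function, since these need not come with a small lift. We also do not show that every pair has a small nonconvex network, or that training finds the network of Lemma~\ref{lem:net}. These questions, and the best constant in the exponent, are left for further work.

\end{document}
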